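# Optimal Inapproximability of Boolean Tensor Rank and Sparsity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Listing the fibers of a binary $N$-way tensor with modes of length $n$ gives a Boolean CP decomposition with at most $n^{N-1}$ components and $O(n^N)$ ones in its factors. We prove that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm improves either exponent, even on tensors that have an exact decomposition with $n^\varepsilon$ components.**

**This determines, for every fixed $N$, the best approximation exponent for both the Boolean rank and the sparsest Boolean CP decomposition. The same tensors show that the core of a Boolean Tucker decomposition cannot efficiently be made polynomially smaller than the data. The bounds persist when a decomposition may omit a constant fraction of the ones and cover a limited number of zeros.**

***Keywords*—Boolean tensor factorization; Boolean rank; sparsity; Tucker factorization; hardness of approximation**

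## I. Introduction

A Boolean factorization describes a relation as a union of Cartesian products. The description is useful when there are few products and their factors are sparse. Miettinen [1] asked whether such descriptions of multi-way data can be both sparse and practical to compute. He gave two general bounds. An $n$-by-$n$-by-$n$ tensor has Boolean rank at most $n^2$, and an $N$-way tensor $\mathcal X$ has a minimum-rank decomposition with at most $N|\mathcal X|$ ones. For hardness he appealed to the matrix case, leaving open how far the matrix results extend.

For matrices, the Boolean rank is NP-hard to approximate within $n^{1-\varepsilon}$ [2]. This leaves a wide gap for tensors, whose rank can reach $n^{N-1}$. Taking outer products of hard matrices cannot close it, since the resulting tensors have rank at most $n^{N/2}$. Nor does the matrix result give a tight bound on sparsity.

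We close both gaps. We show that it is hard to tell a tensor of Boolean rank $n^\varepsilon$ from one that needs $n^{N-1-\varepsilon}$ components and $n^{N-\varepsilon}$ ones. In the worst case, an efficient algorithm can therefore do little better than copy its input, even when a nearly linear-size decomposition exists.

The reduction must produce two very different kinds of tensors. In one, a few products cover *every* one. In the other, no product of ones is large in even two modes. We first construct a matrix in which a single large all-ones submatrix is hard to detect. We then give a general transformation that turns one such submatrix into a small cover of all the ones, and creates no large submatrix when there was none.

Section II gives the definitions. Section III presents the main result and the transformation. Sections IV and V construct the starting matrix, and Section VI discusses earlier work.

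## II. Background and Basic Definitions

### A. Notation

We write $[n]=\{1,\dots,n\}$, and $|\mathcal X|$ for the number of ones in $\mathcal X$. A *fiber* is a set of entries obtained by fixing all indices but one. A *box* is a product $A_1\times\dots\times A_N$ of index sets, called its *sides*. A *tile* of a binary matrix is a box containing only ones. The *density* of a subset is its relative size.

Logarithms are to base 2. Random choices are uniform and independent unless stated otherwise. We use Chernoff bounds, Fourier analysis over $\mathbb F_2$, and the Efron–Stein orthogonal decomposition of functions on product spaces.

A promise problem is *NP-hard under randomized reductions* if some randomized polynomial-time algorithm maps satisfiable 3-CNF formulas to yes-instances and unsatisfiable ones to no-instances, with probability at least $2/3$. Such a problem has no randomized polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$. By padding, we may take all instances to be sufficiently large.

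### B. Ranks and Factorizations

**Definition 1** (Boolean CP decomposition and rank). A *CP decomposition* of a binary $N$-way tensor $\mathcal Y$ consists of binary factor matrices $\mathbf A^{(1)},\dots,\mathbf A^{(N)}$ with $r$ columns each, such that the ones of $\mathcal Y$ are the union of $r$ boxes. The sides of the $i$th box are the supports of the $i$th columns. The least possible $r$ is $\operatorname{rank}_B(\mathcal Y)$.

**Definition 2** (Boolean Tucker decomposition). In a *Tucker decomposition*, $\mathbf A^{(a)}$ has $r_a$ columns, and there is a binary $r_1$-by-$\cdots$-by-$r_N$ core. Each one in the core selects a column of each factor, and hence a box. The ones of $\mathcal Y$ are the union of these boxes.

**Definition 3** (Weight). The *weight* of a decomposition is the number of ones in its factors and, if it has one, its core.

If all modes have length $n$, using one box per fiber gives rank at most $n^{N-1}$. Using one box per nonzero entry gives weight $N|\mathcal Y|$. Identity factors give a Tucker decomposition with every $r_a=n$.

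## III. Theory

### A. Hardness of Rank and Sparsity

Our main result says that none of these three constructions can be substantially improved in polynomial time.

**Theorem 1.** *Fix $N\ge2$ and $\varepsilon>0$. Given a binary $N$-way tensor $\mathcal X$ with modes of length $n$ and $|\mathcal X|\ge\frac34n^N$, it is NP-hard under randomized reductions to distinguish the following cases.*

*Yes: $\operatorname{rank}_B(\mathcal X)\le n^\varepsilon$.*

*No: Let $\mathcal Y$ be any binary tensor that shares at least $n^N/2$ ones with $\mathcal X$ and has at most $n^{N-1}/(4N)$ ones where $\mathcal X$ is zero. Then*

1. *$\operatorname{rank}_B(\mathcal Y)\ge n^{N-1-\varepsilon}$;*
2. *every CP or Tucker decomposition of $\mathcal Y$ has weight at least $n^{N-\varepsilon}$;*
3. *every Tucker decomposition of $\mathcal Y$ has $r_a\ge n^{1-\varepsilon}$ for all $a$.*

We derive it from a statement about matrices, proved in Section III-B.

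**Proposition 2.** *Fix $\varepsilon>0$. Given an $n$-by-$n$ binary matrix $\mathbf M$ with at most $\varepsilon n^2$ zeros, it is NP-hard under randomized reductions to distinguish the case $\operatorname{rank}_B(\mathbf M)\le n^\varepsilon$ from the case that no tile has both sides of size at least $n^\varepsilon$.*

*Proof of Theorem 1:* Apply Proposition 2 with $\varepsilon'=\min\{\varepsilon,1/4\}/N^2$, put $t=n^{\varepsilon'}$, and define
$$\mathcal X(i_1,\dots,i_N)=\prod_{a<b}\mathbf M(i_a,i_b).$$
A union bound gives $|\mathcal X|\ge\frac34n^N$. Intersections of boxes are boxes, so in the yes-case the rank is at most $t^{N^2}\le n^\varepsilon$.

In the no-case, call a common one of $\mathcal X$ and $\mathcal Y$ *clean* if $\mathcal Y\le\mathcal X$ on all $N$ fibers through it. Each entry with $\mathcal Y>\mathcal X$ spoils at most $Nn$ entries. Hence at least $n^N/4$ entries are clean.

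Consider a decomposition of $\mathcal Y$. Call a factor column *long* if its support $A$ has size at least $t$. Suppose a clean entry lies in a box whose mode-$a$ side is such an $A$. Varying its $a$th index over $A$ keeps it in $\mathcal Y$, and therefore in $\mathcal X$. So each of its other indices forms a tile of $\mathbf M$ with $A$. In each mode there are fewer than $t$ such indices.

Thus all the boxes using this column together contain at most $|A|t^{N-1}$ clean entries. A box with no long side contains at most $t^N$ entries. It follows that:

- Every box has at most $nt^{N-1}$ clean entries, so the rank is at least $n^{N-1}/(4t^{N-1})$.
- Each nonempty box with no long side accounts for a one outside the long columns, so the weight is at least $n^N/(4t^N)$.
- The boxes using any single column contain at most $\max\{nt^{N-1},tn^{N-1}\}=tn^{N-1}$ clean entries, so $r_a\ge n/(4t)$. ∎

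**Corollary 3.** *Fix $N\ge2$. The Boolean rank and the least weight of an exact CP decomposition can be approximated within $O(n^{N-1})$ in polynomial time. Unless $\mathrm{NP}=\mathrm{RP}$, neither can be approximated within $n^{N-1-\varepsilon}$ for any $\varepsilon>0$.*

*Proof:* A one in the first factor accounts for at most $n^{N-1}$ entries, so every weight is at least $|\mathcal X|/n^{N-1}$. The constructions of Section II therefore give the upper bounds. In the yes-case of Theorem 1 the least weight is at most $Nn^{1+\varepsilon}$. Taking $\mathcal Y=\mathcal X$ and rescaling $\varepsilon$ gives the lower bounds. ∎

### B. From One Tile to a Factorization

We start from the following gap, proved in Section V.

**Proposition 4.** *For every integer $C\ge1$ there is an integer $b\ge1$ such that the following cases are NP-hard to distinguish for a binary matrix $\mathbf B$. Yes: some tile has both sides of density at least $2^{-b}$. No: no tile has both sides of density at least $2^{-Cb}$.*

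The tile in the yes-case covers only a small part of $\mathbf B$. To cover everything, we give each entry many chances to meet this tile.

A *row string* is a string of length $K$ whose symbols are rows of $\mathbf B$ or a blank $\bot$. In a random string, each symbol is blank with probability $3/4$ and is otherwise a uniform row. Column strings are defined likewise, and $\mu$ denotes both distributions.

A position is *shared* by a row string and a column string if neither is blank there. The strings *$j$-clash* if they have fewer than $j$ shared positions and each shared position gives a zero of $\mathbf B$. The point of the next lemma is that its bound does not deteriorate with $K$.

**Lemma 5.** *Let $\mathbf B$ be a no-instance and $0\le j\le Cb$. If no string in $\mathcal A$ $j$-clashes with a string in $\mathcal A'$, then $\mu(\mathcal A)\mu(\mathcal A')\le2^{-j}$.*

*Proof:* The case $j=0$ is trivial. For $j\ge1$ we use induction on $K$. If $K=0$, the empty strings clash, so one family is empty.

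For $K\ge1$, let $f(v)$ and $g(v')$ be the conditional measures of the two families given their first symbols. By induction, $f(v)g(v')\le2^{-j}$ if either symbol is blank, and $f(v)g(v')\le2^{1-j}$ if $\mathbf B(v,v')=0$. We may assume $\max f\cdot\max g>2^{-j}$. Put
$$s=2^{-Cb},\qquad z=\frac{2^{-j}}{\max f\cdot\max g}\in[s,1),$$
and rescale $f$ and $g$ to have maximum 1. Now $f(\bot),g(\bot)\le z$, and $f(v)g(v')\le2z$ at the zeros of $\mathbf B$. We must show $\mathbb Ef\cdot\mathbb Eg\le z$.

Let $f_s$ be the largest number for which the rows with $f\ge f_s$ have density at least $s$, and define $g_s$ similarly. These rows and columns do not form a tile, so $f_sg_s\le2z$. The means $\bar f,\bar g\in[0,1]$ over non-blank symbols are at most $f_s+s$ and $g_s+s$. Hence $\bar f\bar g\le2z+2s\le4z$. Using $\bar f+\bar g\le1+\bar f\bar g$, we get
$$\mathbb Ef\cdot\mathbb Eg\le\frac{(3z+\bar f)(3z+\bar g)}{16}\le\frac{(3z+1)(3z+\min\{1,4z\})}{16}.$$
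For $z\le1/4$ this is at most $49z/64$. For $1/4\le z\le1$ it equals $(3z+1)^2/16\le z$. ∎

*Proof of Proposition 2:* Take an integer $C\ge\max\{5,30/\varepsilon\}$ and an instance $\mathbf B$ of Proposition 4. Let $m$ be a large upper bound on its dimensions, and put
$$j=Cb,\qquad \rho=2^{-2b}/16,\qquad K=\lceil8C\rho^{-1}\ln m\rceil,\qquad T=4^Km^{2j}.$$
From now on, "clash" means $j$-clash. Let $k$ be the least even integer for which $n=2^{jk/2}\ge T^C$. Then $n=m^{O(1)}$ and $k=O(\log m)$.

Give each of the $n$ rows of $\mathbf M$ a list of $k$ random row strings, and each column a list of $k$ random column strings. An entry thus has $k$ pairs of strings, which we call its *blocks*. The entry is 1 if none of its blocks clashes.

By Chernoff's bound, a block has fewer than $j$ shared positions with probability at most $m^{-C}$. So with probability $1-o(1)$ the fraction of zeros is at most $\varepsilon$.

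*No-case.* The clashing pairs are a union of at most $T$ boxes, each obtained by fixing the two sets of non-blank positions and the symbols at the shared ones. A clash-free box misses one of the two sides of each of these. It is therefore contained in one of at most $2^T$ fixed clash-free boxes.

Every tile of $\mathbf M$ lies in a product of $k$ such boxes. By Lemma 5, one side of this product has measure at most $2^{-jk/2}=1/n$. That side receives at least $t$ of the $n$ samples with probability at most $1/t!\le2^{-t}$, for $t\ge4$. Take $t=2kT\le n^{2/C}$. A union bound over the $2^{kT}$ products shows that, with probability $1-o(1)$, no tile has both sides of size at least $t$.

*Yes-case.* Let $A\times A'$ be the large tile of $\mathbf B$. For $i\in[K]$, let $R_i$ be the clash-free box of pairs whose $i$th symbols lie in $A$ and $A'$. Call a block *poor* if it lies in fewer than $\rho K/2$ of the $R_i$. This has probability at most $e^{-\rho K/8}\le m^{-C}$. Put
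$$r=\left\lceil\frac{3\log n}{(C-1)\log m}\right\rceil.$$
An entry has at least $r$ poor blocks with probability at most $(km^{-C})^r\le n^{-3}$. So with probability $1-o(1)$ every entry has at most $r-1$ of them. Assume this holds.

All non-clashing pairs are covered by at most $Km^2+K^j\le m^3$ *elementary* clash-free boxes. Such a box either fixes a one of $\mathbf B$ at one position or requires $j$ given positions to be shared. A *pattern* is a set of at most $r-1$ blocks together with an elementary box for each. The number of patterns is at most $(1+km^3)^{r-1}\le n^{12/(C-1)}$.

A vector $(i_1,\dots,i_k)\in[K]^k$ *serves* an entry if, for each $a$, its $a$th block is poor or lies in $R_{i_a}$. A random vector serves a given entry with probability at least $(\rho/2)^k\ge n^{-14/C}$. Hence some set of $\lceil3n^{14/C}\ln n\rceil$ vectors serves all entries.

A pattern and a vector define a tile of $\mathbf M$, by using the elementary boxes on the blocks of the pattern and $R_{i_a}$ on the others. These tiles cover every one of $\mathbf M$. Therefore $\operatorname{rank}_B(\mathbf M)\le n^{30/C}\le n^\varepsilon$. ∎

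## IV. A Verifier with Low-Degree Proofs

In the matrix of Proposition 4, rows and columns will be assertions about an encoded proof, and a one will mean that two assertions are consistent. The danger is a large tile whose rows and columns concern unrelated parts of the proof. To exclude it, we need proofs in which a few bits determine the values at many well-spread positions. This section constructs them.

### A. Directions and Degree

**Definition 4** (Directions). A family of *directions* in a finite $\mathbb F_2$-space $\Theta$ is a family of subspaces $(W_P)_{P\in\mathcal P}$. It has *bias* at most $\lambda$ if every nonzero linear functional vanishes on $W_P$ for at most a $\lambda$ fraction of the indices $P$. A function $F:\Theta\to\mathbb F_2$ has *degree* at most $D$ if it is a polynomial of degree at most $D$ on every coset of every direction.

Put $\Delta_yF(x)=F(x)+F(x+y)$. For a tuple $y$, let $\Delta_y$ be the composition of these operators. Degree at most $D$ means that $\Delta_yF=0$ for all $P$ and all $y\in W_P^{D+1}$. The degree of a product is at most the sum of the degrees. Keeping at least half of the directions at most doubles the bias.

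For real functions, define $\mathsf Tu(x)=\mathbb E_P\mathbb E_{y\in W_P}u(x+y)$. The nontrivial characters are eigenfunctions of $\mathsf T$ with eigenvalues in $[0,\lambda]$.

Suppose $F\neq0$ has degree at most $D$, and its support $S$ has density $\sigma$. On each coset that it meets, $S$ has density at least $2^{-D}$. Thus $2^{-D}\sigma\le\langle1_S,\mathsf T1_S\rangle\le\sigma^2+\lambda\sigma$, and so
$$\sigma\ge2^{-D}-\lambda.\tag{1}$$

The next lemma iterates the usual majority correction [4], [5].

**Lemma 6.** *Fix $D$, and let the bias $\lambda$ and $\eta>0$ be sufficiently small in terms of $D$. Suppose $\Delta_y\Psi(x)=1$ with probability at most $\eta$ for random $x$, $P$ and $y\in W_P^{D+1}$. Then $\Psi$ differs on an $O_D(\eta)$ fraction of points from a function that has degree at most $D$ along at least half of the directions.*

*Proof:* Discard the directions whose failure probability exceeds $2\eta$. At least half remain. Tuples and $\mathsf T$ now refer to the remaining directions.

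Let $B_y$ be the support of $\Delta_y\Psi$, and let $e=e(\Psi)$ be the largest density of any $B_y$. Write $y_i=u_i+(u_i+y_i)$ with random $u_i\in W_P$, and use $\Delta_{a+b}F(x)=\Delta_aF(x)+\Delta_bF(x+a)$. This expresses $\Delta_y\Psi$ at a random point as a sum of $2^{D+1}$ terms, each a derivative along a uniform tuple of $W_P$ at a uniform point. Hence $e\le2^{D+2}\eta$.

It suffices to find $\Psi'$ within distance $2e$ of $\Psi$ with $e(\Psi')\le e/2$. Repeating this step reaches $e=0$, because $\Theta$ is finite.

Put $b(x)=\Pr_y[x\in B_y]$. The operator $V_y=I+\Delta_y$ is the sum of the shifts by the nonempty subsums of $y$. Call $V_y\Psi(x)$ the *vote* of $y$ at $x$, and let $\Psi'(x)$ be the majority vote. Then $\Psi'$ is within distance $2\mathbb Eb\le2e$ of $\Psi$.

We have $V_y\Psi(x)=V_yV_{y'}\Psi(x)$ unless a shift in $V_y$ moves $x$ into $B_{y'}$. Since the operators commute, two random votes differ with probability $O(\mathsf Tb(x))$. The same bound holds for a vote differing from the majority.

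Fix a tuple $w$. Suppose the votes of $y$ agree with $\Psi'$ at all points $x+\sum z_iw_i$, $z\in\mathbb F_2^{D+1}$, and no shift in $V_y$ moves $x$ into $B_w$. Then $\Delta_w\Psi'(x)=V_y\Delta_w\Psi(x)=0$. By a union bound, $\Delta_w\Psi'(x)=1$ therefore forces
$$\mathsf T1_{B_w}(x)+\sum_z\mathsf Tb\Big(x+\sum_iz_iw_i\Big)=\Omega(1).$$
Each term has mean square at most $e^2+4\lambda^2e$. Thus $e(\Psi')=O(e^2+\lambda^2e)\le e/2$. ∎

### B. Encoding by Determinants

We need many low-degree functions on a small space. Following Mao [3], we take rank-one directions from an algebraic curve and use the fact that minors are affine along them. We also need a rule for multiplying these functions.

We use the following published construction [6], [7]. Fix $q=r^2$ with $r$ a power of two. For every $i\ge1$ there is a curve over $\mathbb F_q$ of genus at most $r^i$, with a rational point $P_\infty$ and a set $\mathcal P$ of $(r-1)r^i$ other rational points. The values on $\mathcal P$ of a basis of the Riemann–Roch space $L(uP_\infty)$, $u<|\mathcal P|$, can be computed in time polynomial in $|\mathcal P|$.

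On a space with coordinates $(\zeta,h)$, let $\mathcal I_D$ be the set of sums $\sum_ah_aG_a$ in which every $G_a$ has degree at most $D$. Square brackets around a condition denote its indicator.

**Lemma 7.** *Fix $\lambda>0$. Given $j$, one can construct in time $2^{O(j)}$ a space $\Lambda=\mathbb F_2^j\times\mathbb F_2^L$ with coordinates $(\zeta,h)$ and $L=O(j)$, a family of $O(j)$ directions of bias at most $\lambda$, and functions $\delta_z:\Lambda\to\mathbb F_2$, $z\in\mathbb F_2^j$, of degree at most 1, such that*
$$\delta_u(z,0)=[u=z],\qquad\delta_z\delta_u+[u=z]\delta_z\in\mathcal I_3.\tag{2}$$

*Proof:* We may assume $\lambda<1$. Choose $r$ with $6/(r-1)\le\lambda$, and the least $i\geq1$ with $r^i\ge j$. By Riemann–Roch, $L(3r^iP_\infty)$ contains functions $a_1,\dots,a_j$ such that the vectors $a(P)=(a_1(P),\dots,a_j(P))^T$, $P\in\mathcal P$, include all unit vectors. Put
$$W_P=\mathbb F_q\cdot a(P)a(P)^T,\qquad\Lambda=\sum_PW_P.$$
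This space of matrices has dimension $O(j)$ and contains the diagonal matrices.

A nonzero $\mathbb F_2$-linear functional on $\Lambda$ is the field trace of some $\sum C_{kl}X_{kl}$. It vanishes on $W_P$ exactly when $\sum C_{kl}a_ka_l$ vanishes at $P$. This is a nonzero element of $L(6r^iP_\infty)$, so it has at most $6r^i$ zeros. The bias is therefore at most $\lambda$.

Extend the diagonal unit matrices to an $\mathbb F_2$-basis of $\Lambda$. Let $\zeta$ be their coordinates and $h$ the others. Then $X_{kl}$ equals $[k=l]\zeta_k$ plus an $\mathbb F_q$-linear combination of the $h_a$. Fix an $\mathbb F_2$-linear map $\pi:\mathbb F_q\to\mathbb F_2$ with $\pi(1)=1$, and put
$$\delta_z(X)=\pi\big(\det(X+I+\operatorname{diag}z)\big).$$
Minors are affine along rank-one matrices, so their images under $\pi$ have degree at most 1. The first identity in (2) is immediate.

Expansion along row $k$ gives, modulo $\mathcal I_1$,
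$$\delta_z\equiv(\zeta_k+z_k+1)\,m_{z,k},\tag{3}$$
with $m_{z,k}$ of degree at most 1. Hence $(\zeta_k+z_k)\delta_z\in\mathcal I_2$. For the second identity it now suffices to write $\delta_u+[u=z]$, modulo $\mathcal I_1$, as $\sum_k(\zeta_k+z_k)m_k$ with each $m_k$ of degree at most 1, and to multiply by $\delta_z$.

For $u\ne z$, this is (3) for $\delta_u$ at a coordinate where $u$ and $z$ differ. For $u=z$, let $d_k$ be the image under $\pi$ of the $k$th leading principal minor, with $d_0=1$. Expansion along its last row gives $d_k+d_{k-1}\equiv(\zeta_k+z_k)d_{k-1}$, and we sum over $k$. ∎

### C. Linear Equations with a Rank Gap

The next lemma is an affine version of a known moment-matrix reduction; see [8]. We include a proof of the form we need.

**Lemma 8.** *Fix $R_0\ge1$. From a 3-CNF formula one can compute in polynomial time a system of equations*
$$Y(z_1,z_1')+Y(z_2,z_2')+Y(z_3,z_3')=b(\vec z),\qquad\vec z\in\mathcal E\subseteq(\mathbb F_2^j)^6,\tag{4}$$
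*in a $2^j$-by-$2^j$ matrix $Y$ over $\mathbb F_2$, where $2^j$ is polynomial. If the formula is satisfiable, some solution has rank one. Otherwise every solution has rank at least $R_0$.*

*Proof:* Let $\mathcal A_d$ be the space of $\mathbb F_2$-valued functions of ordinary degree at most $d$ in the variables $w_i$ of the formula. A linear map $y:\mathcal A_{2d}\to\mathbb F_2$ has *level $d$* if $y(1)=1$ and $y(Kg)=0$ whenever $K$ is the indicator that a clause is violated and $g\in\mathcal A_{2d-3}$. Its *moment matrix* is $(y(gg'))$, indexed by the monomials in $\mathcal A_d$. Evaluation at a satisfying assignment gives a moment matrix of rank one.

If the formula is unsatisfiable, we claim that the rank is at least $d$. This is clear for $d=1$. For $d\ge2$, put $a_i=y(w_i)$. If $y((w_i+a_i)g)=0$ for all $i$ and all $g\in\mathcal A_2$, then $y$ agrees on $\mathcal A_3$ with evaluation at $a$, and $a$ satisfies the formula. So $y(eg)=1$ for some $e=w_i+a_i$ and $g\in\mathcal A_2$.

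The spaces $(1+e)\mathcal A_{d-1}$ and $e\mathcal A_{d-1}$ are orthogonal under the form $y(gg')$. The map $g\mapsto y((1+e)g)$ has level $d-1$, so by induction the form has rank at least $d-1$ on the first space. It is nonzero on the second. This proves the claim.

Being a moment matrix of level $R_0$ is a polynomial-size system of affine equations. Fresh unknowns for copies and partial sums turn it into three-term equations on distinct triples. Place these unknowns in new columns, in the row of the constant monomial, and pad the matrix to size $2^j$. The solution from a satisfying assignment extends to a rank-one matrix. Every solution contains a moment matrix as a submatrix. ∎

### D. The Verifier

We arrange the queries in an array, as in the graph test of [9]. A *test* specifies, for each cell $\gamma\in[R]^2$, positions $\theta_{\gamma,0},\dots,\theta_{\gamma,J}\in\Theta$ and an offset bit $o_\gamma$. Given a *table* $\Pi_\gamma:\Theta\to\mathbb F_2$ for each cell, the *answers* are
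$$a_\gamma=o_\gamma+\sum_i\Pi_\gamma(\theta_{\gamma,i}).$$
The tables *pass* the test if there are $\alpha,\beta\in\mathbb F_2^R$ with $a_{\rho\sigma}=\alpha_\rho+\beta_\sigma$ for all cells $(\rho,\sigma)$.

**Proposition 9.** *For every $R$ there is a $J$ such that the following holds for every fixed $\lambda>0$. From a 3-CNF formula one can compute in polynomial time a space $\Theta$ with directions of bias at most $\lambda$, and a list of tests. In a random test, the positions of any one cell are independent and uniform. Moreover:*

1. *If the formula is satisfiable, some table of degree at most 21, used in every cell, passes at least half of the tests.*
2. *Otherwise, any tables pass at most a $2^{2R+1-R^2}$ fraction of the tests.*

*Proof:* We may assume that $\lambda$ is below any given absolute constant. Apply Lemma 8 with $R_0=R^2+2$, and then Lemma 7. Every space below has the form $\Lambda^t\times\mathbb F_2^u$, with $t$ constant and $u=O(j)$. We give it the directions $W_P^t\times\mathbb F_2^u$, which have bias at most $\lambda$.

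*The first table.* For $\vec X=(X_1,X_1',X_2,X_2',X_3,X_3')\in\Lambda^6$, put
$$\delta_{\vec z}=\prod_{i=1}^3\delta_{z_i}(X_i)\delta_{z_i'}(X_i'),\qquad\hat E=\sum_{\vec z\in\mathcal E}\delta_{\vec z},\qquad\hat b=\sum_{\vec z\in\mathcal E}b(\vec z)\delta_{\vec z}.$$
For a rank-one solution $Y$, let $f(X,X')=\sum_{u,v}Y(u,v)\delta_u(X)\delta_v(X')$. By (2), $\delta_{\vec z}\,f(X_i,X_i')\equiv Y(z_i,z_i')\,\delta_{\vec z}$ modulo $\mathcal I_9$, where $\mathcal I_9$ uses the vector $h(\vec X)$ of all $6L$ $h$-coordinates. Hence
$$\hat E\cdot\sum_{i=1}^3f(X_i,X_i')+\hat b=\langle h(\vec X),G(\vec X)\rangle$$
for a vector $G$ of functions of degree at most 9. On $\Theta_0=\Lambda^6\times\mathbb F_2^{1+6L}$, the *honest first table* is
$$\Psi(\vec X,c)=\big\langle c,\,(f(X_1,X_1'),G(\vec X))\big\rangle.$$
It has degree at most 10. Let $e_0$ be the first unit vector of $\mathbb F_2^{1+6L}$, and place $h(\vec X)$ in the other coordinates.

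*Probes and checks.* Let $p\ge3$ be a constant chosen below. Fix a space $S$ of dimension $O(j)$ and, for each $P$, a linear map $\iota_P$ from $S$ onto direction $P$ of $\Theta_0$. A *seed* $\omega$ consists of
$$X_1,X_1',\dots,X_p,X_p'\in\Lambda,\quad Z\in\Lambda^4,\quad c\in\mathbb F_2^{1+6L},\quad s_1,\dots,s_{11}\in S.$$
Let $\Omega$ be the space of seeds. The *probes* $\pi_1,\dots,\pi_r$ are the following $O(j)$ affine surjections $\Omega\to\Theta_0$:

- the *cube probes* $(\vec X,c)+\iota_P(\sum z_is_i)$, for each $P$ and $z\in\mathbb F_2^{11}$;
- $(\vec X,c)$ and $(\vec X,c+h(\vec X))$;
- $(X_k,X_l',Z,c)$ and $(X_k,X_l',Z,c+e_0)$, for $k,l\in[p]$.

For any $\Psi:\Theta_0\to\mathbb F_2$, let $\vec\Psi(\omega)\in\mathbb F_2^r$ list its values at the probes. Let $M_{kl}$ be the sum of its values at the last pair of probes. For the honest table, $M=(f(X_k,X_l'))$ has rank at most one.

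The *cube check* for $P$ requires the values at its $2^{11}$ probes to sum to zero. The *identity check* requires
$$\Psi(\vec X,c)+\Psi(\vec X,c+h(\vec X))+\hat E(\vec X)(M_{11}+M_{22}+M_{33})=\hat b(\vec X).\tag{5}$$
At a given seed, each check has the form $\langle v,\vec\Psi(\omega)\rangle=o$. The honest table passes them all.

A *random check* is, with equal probability, the identity check or the cube check for a random $P$. To draw a *random probe*, choose $P$ and then choose uniformly among its cube probes and all the non-cube probes. This last choice is from a set of constant size.

*The second table.* Put $\Theta=\Omega\times\mathbb F_2^r$. The honest table on $\Theta$ is $\Pi(\omega,d)=\langle d,\vec\Psi(\omega)\rangle$. The linear part of each probe maps any direction into a sum of two directions. Along such a sum the honest $\Psi$ has degree at most 20, since among 21 derivatives taken from two directions, 11 come from the same one. So $\Pi$ has degree at most 21.

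*The test.* There are $J+1$ independent rounds, each supplying one position per cell. Rounds $1,\dots,J$ proceed as follows.

1. Choose $\theta\in\Theta_0$.
2. For each row $\rho$, choose a random probe $i_\rho$, a seed $\omega_\rho$ with $\pi_{i_\rho}(\omega_\rho)=\theta$, and $d_\rho\in\mathbb F_2^r$.
3. For each column $\sigma$, choose a bit $y_\sigma$.
4. For each cell $(\rho,\sigma)$, choose a random check $(v,o)$ at $\omega_\rho$ and a bit $y'$. Use the position $(\omega_\rho,\,d_\rho+y_\sigma e_{i_\rho}+y'v)$, where $e_i$ is the $i$th unit vector, and add $y'o$ to the offset.

In round 0, choose $\omega$, $d$ and $u\in\mathbb F_2^p$, common to all cells. Each cell chooses its own $u'\in\mathbb F_2^p$ and uses the position $(\omega,d+v)$, where $v$ is the coefficient vector for which $\langle v,\vec\Psi(\omega)\rangle=u^TMu'$.

Every position is uniform. A test makes a constant number of choices from sets of polynomial size, so the tests can be listed in polynomial time.

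*Completeness.* With the honest table, each of rounds $1,\dots,J$ contributes $\Pi(\omega_\rho,d_\rho)+y_\sigma\Psi(\theta)$ to the answer. With probability at least $1/2$ we have $u^TM=0$, and then round 0 contributes the same bit to every cell.

*Soundness.* We show that the sum of the answers over any nonempty set of cells has bias at most $2^{-R^2}$, where the bias of a random bit $a$ is $|\mathbb E(-1)^a|$. By Fourier inversion, each answer array then has probability at most $2^{1-R^2}$, and at most $2^{2R}$ arrays pass.

The bias is the product of the biases of the rounds. Let $\eta>0$ be small in terms of $p$ and $R$, and choose $J$ with $(1-\eta)^J\le2^{-R^2}$. We may assume that round 1 has bias above $1-\eta$. Then flipping any one of its uniform bits changes its contribution with probability at most $\eta$.

Fix a cell $(\rho,\sigma)$ of the set, and let $\Pi$ be its table. Flipping the bit $y'$ of this cell shows that, for a random check,
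$$\Pr[\Pi(\omega,d)+\Pi(\omega,d+v)\ne o]\le\eta.\tag{6}$$

Flipping $y_\sigma$ changes the contribution by a sum of terms, at most one from each row. Given $\theta$ and the column bits, these terms are independent. The term of row $\rho$ is $\Pi(\omega_\rho,d)+\Pi(\omega_\rho,d+e_{i_\rho})$ with $d$ uniform, so its conditional law depends only on $\theta$. Let $\Psi(\theta)$ be its likelier value. A sum of independent bits equals 1 at least as often as any one summand takes its less likely value. Hence, for independent uniform $\omega,d$ and a random probe $i$,
$$\Pr[\Pi(\omega,d)+\Pi(\omega,d+e_i)\ne\Psi(\pi_i(\omega))]\le\eta.$$
Adding the unit vectors of $v$ one at a time gives
$$\Pr[\Pi(\omega,d)+\Pi(\omega,d+v)\ne\langle v,\vec\Psi(\omega)\rangle]=O_p(\eta),\tag{7}$$
whether $v$ comes from a random check or from round 0.

By (6) and (7), $\Psi$ fails a random check with probability $O_p(\eta)$. Lemma 6 gives a function $\Psi^*$ within distance $O_p(\eta)$ of $\Psi$ that has degree at most 10 along at least half of the directions. Every probe is uniform, so $\Psi^*$ violates (5) with probability $O_p(\eta)$. Along those directions, both sides of (5) have degree at most 16 in $\omega$. By (1), $\Psi^*$ satisfies (5) at every seed.

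Fix $Z$ and $c$, and put $F(X,X')=\Psi^*(X,X',Z,c)+\Psi^*(X,X',Z,c+e_0)$. At points with $h=0$, equation (5) says that $F$ solves (4). So the matrix $F$ has rank at least $R_0$.

Take $R_0$ independent columns of $F$. By (1), each nonzero combination of them has support of density at least $2^{-11}$. They therefore remain independent on $p$ random rows, except with probability $2^{R_0}(1-2^{-11})^p$. Apply the same argument to $R_0$ independent sampled rows and $p$ random columns. For $p$ large in terms of $R$, the matrix $M^*=(F(X_k,X_l'))$ has rank at least $R_0$ except with probability $2^{-R_0}$. Thus $\Pr[u^TM^*=0]\le2^{1-R_0}$.

By (7), our cell contributes $\Pi(\omega,d)+u^TM^*u'$ in round 0, except with probability $O_p(\eta)$. No other cell uses this $u'$. The bias of round 0 is therefore at most $2^{1-R_0}+O_p(\eta)\le2^{-R^2}$. ∎

## V. Hardness of Finding One Tile

### A. Random Cubes

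A *random cube* of dimension $d$ in $\Theta$ is a map $\theta(t)=\theta+\sum t_iy_i$, $t\in\mathbb F_2^d$, with random $\theta$, $P$ and $y_i\in W_P$. Put $Q=2^d$. Given $k$ independent cubes, let $U_t\in\Theta^k$ list their values at $t$.

For a symmetric function $\varphi$ on $\Theta^k$, its *influence* $\operatorname{Inf}\varphi$ is the expected variance in one coordinate when the others are fixed. The next lemma, an analogue of a result in [10], says that the $U_t$ look independent to functions of small influence.

**Lemma 10.** *If the directions have bias at most $\lambda\le1$, $\varphi:\Theta^k\to[0,1]$ is symmetric, and $1\le u\le k$, then*
$$\Big|\mathbb E\prod_t\varphi(U_t)-(\mathbb E\varphi)^Q\Big|\le Q\sqrt{u\operatorname{Inf}\varphi}+Q2^Q\big(\sqrt\lambda+u^{-1/2}\big).$$

*Proof:* Let $M_t^i$ be the expectation of $\varphi(U_t)$ given the first $i$ cubes. By the Efron–Stein inequality, replacing every $\varphi(U_t)$ by $M_t^{k-u}$ changes the expected product by at most $Q\sqrt{u\operatorname{Inf}\varphi}$.

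Fix $i\le k-u$ and condition on the first $i-1$ cubes. The increment $D_t=M_t^i-M_t^{i-1}$ is a mean-zero function of $\theta_i(t)$ with $|D_t|\le1$. Let $\sigma^2$ be the largest variance of a $D_t$. The first-order components of $\varphi$ in its $k-i+1$ free coordinates are orthogonal and have equal norms. Hence $\sigma^2\le1/u$.

For $t\ne t'$, the pair $(\theta_i(t),\theta_i(t'))$ is one step of $\mathsf T$. Therefore
$$|\mathbb ED_tD_{t'}|\le\lambda\sigma^2,\qquad\mathbb ED_t^2D_{t'}^2\le\sigma^4+\lambda\sigma^2.$$
By Cauchy–Schwarz, a product of three or more distinct increments has expected absolute value at most $\sigma^2(\sigma+\sqrt\lambda)$.

Expanding $\prod_t(M_t^{i-1}+D_t)$ now shows that step $i$ changes the expected product by at most $2^Q(\sqrt\lambda+u^{-1/2})\,\mathbb E\sigma^2$. The sum of $\mathbb E\sigma^2$ over all steps is at most $Q$, since each of the $Q$ martingales has total variance at most 1. ∎

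### B. Sets Containing Many Subspaces

It matters below that $\ell$ in the next lemma is only polynomial in $\kappa$.

**Lemma 11.** *Let $\kappa\ge1$ be an integer, $p=8000\kappa$ and $\ell=12\kappa p^2$. Suppose a subset $T$ of a finite $\mathbb F_2$-space $V$ contains the span of $\ell$ random vectors with probability at least $2^{-\kappa\ell}$. Then there is a subspace $H$ of codimension at most $36\kappa$ such that $H\setminus T$ has density at most $2^{-72\kappa-2}$ in $V$.*

*Proof:* Draw $(v_1,\dots,v_\ell)$ uniformly from the tuples whose span lies in $T$. Let $d_i$ be $\log|V|$ minus the entropy of $v_{i+1}$ given $v_1,\dots,v_i$. By symmetry the $d_i$ are nondecreasing, and their sum is at most $\kappa\ell$. So $d_{\ell/2}\le2\kappa$, and some $i\le\ell/2-p$ has $d_{i+p}-d_i\le4\kappa p/\ell$.

Given $v_1,\dots,v_i$, the next $p$ vectors have a common marginal $\nu$. On average, the relative entropy of $\nu$ from uniform is at most $2\kappa$, and that of their joint law from $\nu^p$ is at most $4\kappa p^2/\ell=1/3$. By Markov's inequality, we can fix $v_1,\dots,v_i$ so that these quantities are at most $6\kappa$ and $1$. The second bound implies that $p$ independent samples from $\nu$ have their span in $T$ with probability at least $1/2$.

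Let $H$ be the common kernel of the characters $\chi$ with $|\mathbb E_\nu\chi|\ge1/2$. As in [11], each member of a linearly independent set of such characters costs more than $1/6$ bit of entropy. So $H$ has codimension at most $36\kappa$.

Let $\delta=|H\setminus T|/|H|$ and $f=1_{H\setminus T}-\delta1_H$. The Fourier coefficients of $f$ vanish at the characters trivial on $H$. Hence each convolution with $\nu$ at least halves its $L^2$ norm.

Put $M=2^{12\kappa+2}$ and $u=500\kappa$. Under $\nu$, the positive part of $\log(|V|\nu(v))$ has mean at most $6\kappa+1$. So at least half of the mass of $\nu$ lies on points with $|V|\nu(v)\le M$. Splitting according to the first sample that lands on such a point, the law of a sum of $u$ samples is at most $2M$ times uniform, plus a measure of mass at most $2^{-u}$. Using the other samples to reduce the $L^2$ norm, we obtain, for every $x$ and any $w\ge2u$ independent samples,
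$$|\mathbb Ef(x+v_1+\dots+v_w)|\le3M2^{-u}.\tag{8}$$

For $p=16u$ independent samples, put $\Phi=\mathbb E_{I\subseteq[p]}f(\sum_{i\in I}v_i)$. Two random subsets satisfy $|I\setminus I'|\ge2u$ except with probability $e^{-u/2}$. Applying (8) to the samples in $I\setminus I'$ gives $\mathbb E\Phi^2\le4M2^{-u/2}$.

Whenever the span lies in $T$, we have $\Phi\le-\delta2^{-36\kappa}$, because at least a $2^{-36\kappa}$ fraction of the span lies in $H$. Hence $\frac12\delta^22^{-72\kappa}\le4M2^{-u/2}$. This gives $\delta^2\le2^{5-166\kappa}\le2^{-144\kappa-4}$. ∎

### C. Decoding Tables

An *equation* is a pair $(v,b)\in\mathbb F_2^\Theta\times\mathbb F_2$, read as $\langle v,\Pi\rangle=b$. Put $V_k=\mathbb F_2^k\times\mathbb F_2$. For $U=(\theta_1,\dots,\theta_k)$, the linear map $\operatorname{eq}_U$ sends $(x,b)\in V_k$ to the equation $\sum x_i\Pi(\theta_i)=b$. For a set $T$ of equations and $\chi\in\mathbb F_2^k$, define
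$$\hat T_U(\chi)=\mathbb E_{x,b}\,[\operatorname{eq}_U(x,b)\in T]\,(-1)^{\langle\chi,x\rangle+b}.$$

**Lemma 12.** *Given $T$ and $\eta>0$, one can assign to each $U\in\Theta^k$ a list $\mathcal L(U)$ of at most $4/\eta^2$ tables with the following property. For random $U\in\Theta^k$ and $U'\in\Theta^w$, except with probability $4w2^w/(\eta^4k)$, whenever $\hat T_{(U,U')}(\chi,\chi')\ge\eta$, some table in $\mathcal L(U)$ takes the values $\chi'$ on $U'$.*

*Proof:* For each $\chi$ with $\hat T_U(\chi)\ge\eta/2$, include the table whose value at $\theta$ is 0 exactly when
$$G_\chi(\theta)=\mathbb E_{x,b}\,[\operatorname{eq}_U(x,b)+(e_\theta,0)\in T]\,(-1)^{\langle\chi,x\rangle+b}$$
is positive. Parseval's identity bounds the length of the list.

By symmetry, we may first draw all $k+w$ positions and then choose the random $w$-subset $I$ that forms $U'$. At most $1/\eta^2$ coefficients reach $\eta$. Each is the mean of a function $F:\mathbb F_2^{k+w}\to[-1,1]$, obtained by averaging over $b$ only.

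The variance of $\mathbb E[F\mid x_I]$ is $\sum_{\emptyset\ne S\subseteq I}\hat F(S)^2$, whose expectation over $I$ is at most $w/k$. So except with probability $4w2^w/(\eta^2k)$, all $2^w$ conditional means are at least $\eta/2$. Take a union bound over the large coefficients.

The conditional mean at $x_I=0$ is $\hat T_U(\chi)$, so $\chi$ contributes a table. At the $i$th unit vector the mean is $(-1)^{\chi_i'}G_\chi(U_i')$, so this table has value $\chi_i'$ at $U_i'$. ∎

### D. The Matrix

We now build a bipartite consistency matrix in the manner of [12].

*Proof of Proposition 4:* Choose $R\ge6$ with $R^2/2\ge C(2R+3)$. For a cube dimension $d$, let $g$ be the dimension of the space of polynomial functions of degree at most 21 on $\mathbb F_2^d$. Put $\kappa=R^2g$, take $\ell$ from Lemma 11, and set
$$s=2^{-R^2g\ell/2},\qquad b=(2R+3)g\ell,\qquad\eta=2^{-72\kappa-1}.$$
Then $s\le2^{-Cb}$. Since $\log(1/s)$ is polynomial in $d$ and $Q=2^d$, we can fix $d$ with $g\ge R^2$ and $(2/3)^Q\le s/8$.

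Apply Proposition 9, and put $w=g\ell(J+1)$. The remaining constants are $\lambda$, the parameter $u$ of Lemma 10, and $k$. Below, $o(1)$ denotes a quantity that we make as small as needed by taking $\lambda$ small and $u$ large, and then $k$ large.

*Columns.* A column consists of $k+w$ random cubes, vectors $x_1,\dots,x_\ell\in\mathbb F_2^{k+w}$, and polynomials $q_1,\dots,q_\ell$ of degree at most 21 on $\mathbb F_2^d$. It asserts $\operatorname{eq}_{U_t}(x_a,q_a(t))$ for all $a$ and $t$.

*Rows.* A row consists of a frame and a filling.

- The *frame* has $k$ random cubes and $g\ell$ random tests, each test with random $\alpha,\beta\in\mathbb F_2^R$. For each test it asserts that every answer $a_{\rho\sigma}$, computed from $\Pi$, equals $\alpha_\rho+\beta_\sigma$. Let $U_\gamma'\in\Theta^w$ list the positions of cell $\gamma$ in these tests.
- The *filling* has random $x_1,\dots,x_\ell\in\mathbb F_2^k$ and polynomials $q_1,\dots,q_\ell$ as above, and asserts all $\operatorname{eq}_{U_t}(x_a,q_a(t))$. For each cell $\gamma$ it also has $\ell$ random elements of $V_w$, and asserts their images under $\operatorname{eq}_{U_\gamma'}$.

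The rows and columns of $\mathbf B$ are the outcomes of these experiments, repeated so as to be equally likely. There are polynomially many, since the number of choices is constant and the directions have sizes that are powers of two. An entry is 1 if the equations of its row and its column have a common solution.

*Satisfiable formulas.* Let $\Pi$ be the table from Proposition 9. Each function $t\mapsto\sum_ix_{a,i}\Pi(\theta_i(t))$ has degree at most 21. So $\Pi$ satisfies a random column with probability $2^{-g\ell}$. It satisfies a random row with probability at least
$$2^{-g\ell}\cdot2^{-R^2\ell}\cdot2^{-(2R+1)g\ell}\ge2^{-b}.$$
These rows and columns form a tile.

*Unsatisfiable formulas.* Suppose that a tile has both sides of density at least $s$. Let $T$ be the union, over its columns, of the spans of their equations. We derive a contradiction in three steps.

*Step 1: the columns are spread out.* For $U\in\Theta^{k+w}$, let $\xi(U)$ be the probability that $\operatorname{eq}_U$ maps the span of $\ell$ random elements of $V_{k+w}$ into $T$. This function is symmetric.

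It is also an average of indicator functions $F$, each of which ignores the positions where all $\ell$ coefficients vanish. Each position is ignored in this way independently with probability $2^{-\ell}$. By Cauchy–Schwarz, the Efron–Stein components satisfy $\|\xi_I\|_2^2\le(1-2^{-\ell})^{|I|}\,\mathbb E\|F_I\|_2^2$. Hence $\sum_I|I|\,\|\xi_I\|_2^2\le2^\ell$, and $\operatorname{Inf}\xi\le2^\ell/k$.

Let $\varphi$ be 0 where $\xi\le s/4$, be 1 where $\xi\ge s/2$, and be linear in $\xi$ in between. Then $\operatorname{Inf}\varphi\le16s^{-2}2^\ell/k$. Given the cubes of a column, the tuple $(x_a,q_a(t))_a$ is uniform for each $t$. So Lemma 10 gives
$$s\le\mathbb E\min_t\xi(U_t)\le s/2+\mathbb E\prod_t\varphi(U_t)\le s/2+(\mathbb E\varphi)^Q+o(1).$$
Since $2^{-Q}\le s/8$, we get $\mathbb E\varphi\ge1/2$.

*Step 2: choosing a frame.* We find a frame with four properties.

- (a) For some $t$, we have $\xi(U_t,U_\gamma')>s/4$ for all $\gamma$.
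- (b) The conclusion of Lemma 12 holds for every pair $(U_t,U_\gamma')$.
- (c) There is no $t$ for which tables from $\mathcal L(U_t)$, one per cell, pass all tests of the frame.
- (d) At least an $s/2$ fraction of its fillings give rows of the tile.

For $U\in\Theta^k$, put $\bar\varphi(U)=\mathbb E_{U'}\varphi(U,U')$. Averaging does not increase influence. By Lemma 10 for $1-\bar\varphi$ and Markov's inequality, the probability that $\bar\varphi(U_t)\le1/4$ for all $t$ is at most $(2/3)^Q+o(1)$. Also $\mathbb E(\varphi-\bar\varphi)^2\le w\operatorname{Inf}\varphi=o(1)$, and each pair $(U_t,U_\gamma')$ is uniform. So (a) fails with probability at most $s/8+o(1)$, and (b) fails with probability $o(1)$.

The lists are independent of the tests. By Proposition 9, (c) fails with probability at most
$$Q\cdot2^{(144\kappa+4)R^2}\cdot2^{-(R^2-2R-1)g\ell}\le2^{-(R^2-2R-2)g\ell}\le s/8.$$
Property (d) holds with probability at least $s/2$. Hence some frame has all four properties. Fix it, and fix $t$ as in (a).

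*Step 3: decoding.* Fix a cell $\gamma$, and write $U^*=(U_t,U_\gamma')$ and $V=V_{k+w}$. Let $T_c\subseteq V$ be the preimage of $T$ under $\operatorname{eq}_{U^*}$. Let $T_r\subseteq V$ consist of the vectors whose image lies in the span of the equations of some row of the tile with our frame. Let $E\subseteq V$ be spanned by the vectors that express the frame's assertions about cell $\gamma$. Then $T_r+E=T_r$.

In a random filling, add $(x_a,q_a(t))$ to the $a$th element chosen for $\gamma$, regarding both as vectors of $V$. This gives $\ell$ independent uniform elements of $V$. By (d) and (a), each of $T_r$ and $T_c$ therefore contains the span of $\ell$ random vectors with probability at least $s/4\ge2^{-\kappa\ell}$.

Apply Lemma 11 to $T_r/E$ and to $T_c$. We obtain subspaces $H_r\supseteq E$ and $H_c$ of codimension at most $36\kappa$, such that $H_r\setminus T_r$ and $H_c\setminus T_c$ have density at most $\eta/2$.

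Let $\mathbf 1=(0,1)\in V$, which represents the false equation $0=1$. The rows and columns of a tile are consistent, so $T_c$ misses $T_r+\mathbf 1$. Thus $T_c\cap(H_r+\mathbf 1)$ has density at most $\eta/2$. On the other hand, $H_r\cap H_c$ has density at least $2\eta$, so $T_c\cap H_r$ has density at least $3\eta/2$.

In particular, $\mathbf 1\notin H_r$. The difference between the last two densities of $T_c$ is the average of $\hat T_{U^*}$ over the characters that are trivial on $H_r$ and equal $-1$ at $\mathbf 1$. So one such character $(\chi,\chi')$ has $\hat T_{U^*}(\chi,\chi')\ge\eta$.

This character is trivial on $E$, which means that the values $\chi'$ give the asserted answer in cell $\gamma$ of every test. By (b), some table in $\mathcal L(U_t)$ takes these values. Choosing such a table for each cell gives tables that pass all tests of the frame, contradicting (c). ∎

## VI. Related Work

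Orlin [13] proved that the Boolean matrix rank is NP-hard. The factor $n^{1-\varepsilon}$ of Chalermsook et al. [2] is the closest predecessor of Theorem 1. Their reduction is deterministic, whereas ours is randomized. For hardness in terms of the rank as a parameter, see [14], and for a survey of Boolean factorizations, see [15]. We know of no earlier tight bound for the Boolean rank when $N\ge3$, or for the weight for any $N\ge2$.

Tiles are bicliques. Khot [16] proved hardness of approximating balanced bicliques under the assumption that NP has no randomized subexponential algorithms. Nearly linear gaps follow from strengthenings of the Unique Games Conjecture [17], [18]; see also [19]. Proposition 4 is a gap of this kind, and we proved it because we need it without those assumptions. Such a gap does not itself bound the rank in the yes-case. That is the role of Lemma 5 and Proposition 2.

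Several of our tools have earlier sources. Randomized graph products are due to Berman and Schnitger [20]. Feige and Kilian [21] turned a gap for one independent set into a gap for a cover, and our strings with blanks resemble the biased codes of Dinur and Safra [22]. Sums over many independent blocks were used for mixing by Khot [16].

The directions and minors of Lemma 7 follow Mao [3], who used them to construct high-dimensional expanders. Certifying that a polynomial vanishes by exhibiting it in an ideal is standard in algebraic proof systems [23]. Iterated local correction on an expander appears in [24]. Rank gaps like Lemma 8 come from Khot and Saket [25] and Guruswami, Ren and Tang [8]. Analyzing an array test through a single cell follows Håstad and Wigderson [26].

## VII. Conclusions

We have determined the approximation exponents of Boolean tensor rank and sparsity. For every fixed order, a tensor may have a decomposition with $n^\varepsilon$ components, and yet no efficient algorithm can be guaranteed to do polynomially better than listing its fibers or its entries, unless $\mathrm{NP}=\mathrm{RP}$. Allowing a Tucker core does not help. Stronger guarantees therefore need assumptions on the data beyond rank $n^\varepsilon$, or a larger tolerance for error.

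Two questions remain open. The first is whether the sampling in Proposition 2, our only use of randomness, can be removed. The second is whether the number of wrongly covered zeros allowed in Theorem 1 can be raised from order $n^{N-1}$ to $n^{N-\varepsilon}$.

## References

[1] P. Miettinen, "Boolean tensor factorizations," in *ICDM '11*, 2011.

[2] P. Chalermsook, S. Heydrich, E. Holm, and A. Karrenbauer, "Nearly tight approximability results for minimum biclique cover and partition," in *ESA '14*, 2014.

[3] S. Mao, "Abelian Cayley high-dimensional expanders with polylogarithmic degree," arXiv:2609.08937, 2026.

[4] R. Rubinfeld and M. Sudan, "Robust characterizations of polynomials with applications to program testing," *SIAM J. Comput.*, vol. 25, no. 2, 1996.

[5] N. Alon, T. Kaufman, M. Krivelevich, S. Litsyn, and D. Ron, "Testing Reed–Muller codes," *IEEE Trans. Inf. Theory*, vol. 51, no. 11, 2005.

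[6] A. Garcia and H. Stichtenoth, "On the asymptotic behaviour of some towers of function fields over finite fields," *J. Number Theory*, vol. 61, no. 2, 1996.

[7] K. W. Shum, I. Aleshnikov, P. V. Kumar, H. Stichtenoth, and V. Deolalikar, "A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert–Varshamov bound," *IEEE Trans. Inf. Theory*, vol. 47, no. 6, 2001.

[8] V. Guruswami, X. Ren, and S. Tang, "Strong inapproximability for a promise rank problem," arXiv:2605.11545, 2026.

[9] A. Samorodnitsky and L. Trevisan, "A PCP characterization of NP with optimal amortized query complexity," in *STOC '00*, 2000.

[10] ——, "Gowers uniformity, influence of variables, and PCPs," *SIAM J. Comput.*, vol. 39, no. 1, 2009.

[11] R. Impagliazzo, C. Moore, and A. Russell, "An entropic proof of Chang's inequality," *SIAM J. Discrete Math.*, vol. 28, no. 1, 2014.

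[12] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy, "Interactive proofs and the hardness of approximating cliques," *J. ACM*, vol. 43, no. 2, 1996.

[13] J. Orlin, "Contentment in graph theory: Covering graphs with cliques," *Indag. Math.*, vol. 80, no. 5, 1977.

[14] L. S. Chandran, D. Issac, and A. Karrenbauer, "On the parameterized complexity of biclique cover and partition," in *IPEC '16*, 2016.

[15] P. Miettinen and S. Neumann, "Recent developments in Boolean matrix factorization," in *IJCAI '20*, 2020.

[16] S. Khot, "Ruling out PTAS for graph min-bisection, dense $k$-subgraph, and bipartite clique," *SIAM J. Comput.*, vol. 36, no. 4, 2006.

[17] A. Bhangale, R. Gandhi, M. T. Hajiaghayi, R. Khandekar, and G. Kortsarz, "Bi-covering: Covering edges with two small subsets of vertices," *SIAM J. Discrete Math.*, vol. 31, no. 4, 2017.

[18] P. Manurangsi, "Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the small set expansion hypothesis," *Algorithms*, vol. 11, no. 1, 2018.

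[19] ——, "Improved approximation algorithm for maximum balanced biclique," arXiv:2604.27141, 2026.

[20] P. Berman and G. Schnitger, "On the complexity of approximating the independent set problem," *Inf. Comput.*, vol. 96, no. 1, 1992.

[21] U. Feige and J. Kilian, "Zero knowledge and the chromatic number," *J. Comput. Syst. Sci.*, vol. 57, no. 2, 1998.

[22] I. Dinur and S. Safra, "On the hardness of approximating minimum vertex cover," *Ann. Math.*, vol. 162, no. 1, 2005.

[23] E. Ben-Sasson and M. Sudan, "Short PCPs with polylog query complexity," *SIAM J. Comput.*, vol. 38, no. 2, 2008.

[24] I. Dinur, S. Evra, R. Livne, A. Lubotzky, and S. Mozes, "Locally testable codes with constant rate, distance, and locality," in *STOC '22*, 2022.

[25] S. Khot and R. Saket, "Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors," in *FOCS '14*, 2014.

[26] J. Håstad and A. Wigderson, "Simple analysis of graph tests for linearity and PCP," *Random Struct. Algorithms*, vol. 22, no. 2, 2003.
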